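# Active Ranking Beyond Borda Scores and when Parametric Assumptions Must Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heckel, Shah, Ramchandran and Wainwright showed that assuming a Bradley–Terry–Luce or Thurstone model saves only logarithmic factors in active ranking, provided that items are ranked by Borda score and comparison probabilities stay away from zero and one. We determine how much of this conclusion can be kept when the second proviso is dropped. We allow the Borda ranking to be replaced by any convex rule, meaning any definition of rank that is correct on stochastically transitive models and is preserved when populations are pooled. Up to logarithmic factors, the smallest possible worst-case gain from the parametric assumption is $n^{1/3}$, where $n$ is the number of items. Every convex rule concedes this factor, already for selecting the top half of the items. The Borda and Kemeny rules both concede a factor $n$. The optimum is attained by a rule that weights each pair by the square root of its shifted distance in the ranking. We also determine the full trade-off: a gain of $r\le n^{1/3}$ on models with probabilities bounded away from zero and one forces, and is compatible with, a worst-case gain of $\sqrt{n/r}$.

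## 1 Introduction

Surveys, peer grading systems and leaderboards order $n$ items using noisy comparisons, and they can often choose each pair after seeing the earlier outcomes. Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$. One approach assumes that $M$ follows a parametric model, such as the Bradley–Terry–Luce (BTL) or Thurstone model. Another defines a ranking for every matrix $M$ and requires the algorithm to find it whether or not any model holds. We call the ratio of the second approach's sample complexity to the first's, on a matrix that does follow the model, the *gain* from the assumption.

Heckel et al. [HSRW16] rank items by their Borda scores, or equivalently by the row sums of $M$. They prove that the gain is at most logarithmic in the *stochastic regime*, where all $M_{ij}$ are bounded away from zero and one. They also observe that sorting methods are polynomially faster than their algorithm outside this regime. This might be a defect of the Borda score, since many other definitions of rank agree with it on parametric models. Is there one for which the gain is logarithmic in every regime?

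Some restriction is needed, or one could define the target to be whatever a parametric algorithm most often returns. We impose two. First, the rule must return the underlying order of a strongly stochastically transitive matrix. Second, if two populations have the same ranking, then so does any mixture of them. The second property holds for every ranking that minimizes an expected loss. We call such rules *convex*.

Our first result is a construction. For $r\ge1$, the *square-root rule* ranks the items so as to maximize $\sum\sqrt{r+e_{ij}}\,M_{ij}$, where the sum runs over pairs in which $i$ is placed $e_{ij}\ge1$ positions ahead of $j$. We give an algorithm that recovers any prescribed partition of this ranking without assumptions on $M$. On every parametric model, its cost is within a factor $r+\sqrt{n/r}$ of the parametric optimum, up to logarithms.

Our second result is a matching lower bound for all convex rules and all algorithms. The table lists the worst-case gains, with logarithmic factors suppressed.

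| Rule | Stochastic regime | All parametric models |
|---|---|---|
| Borda | $1$ [HSRW16] | at least $n$ |
| Kemeny | at least $n$ | at least $n$ |
| Square-root, $1\le r\le n^{1/3}$ | at most $r$ | at most $\sqrt{n/r}$ |
| Any convex rule | if at most $r$ | then at least $\sqrt{n/r}$ |

**Related work:** The closest work is [HSRW16], whose formulation of ranking as partitioning we adopt. The logarithmic factors in related bandit problems have since been sharpened [CLQ17, AKL26], and top-$k$ selection in bounded parametric models is studied in [GR26]. Ren, Liu and Shroff [RLS19, RLS20] give algorithms for sorting and selection that are efficient in all regimes, and note that Borda-based methods can be polynomially slower. Their guarantees assume transitivity. Active approximation of the Kemeny objective is studied in [Ail12, GD24]. Each of these works fixes the target in advance, and we know of no earlier bound that optimizes over convex rules.

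The pooling property is a form of the consistency axiom of Young and Levenglick [You74, YL78], and separating hyperplanes are a standard tool in that literature. The square-root rule belongs to the general class of ranking scoring functions in [CRX09]. Our algorithm combines the explore-then-verify scheme of Karnin [Kar16] with the precision sampling of Andoni, Krauthgamer and Onak [AKO11]. The idea of controlling how far an optimal ranking displaces items appears in [BM08].

**Organization:** Section 2 defines convex rules and the parametric benchmark. Section 3 gives the square-root rule and its algorithm, and Section 4 gives the lower bound. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Problem formulation and background

Throughout, $n\ge4$. The symbols $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 Pairwise probabilities, rules, and rankings

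Let $\mathcal C$ be the cube of matrices $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$, so that $M_{ii}=1/2$. A ranking is a permutation $\sigma$, where $\sigma_i$ is the position of item $i$ and position 1 is best. The matrix $M$ is *strongly stochastically transitive* (SST) for $\sigma$ if $\sigma_x<\sigma_y$ implies $M_{xj}\ge M_{yj}$ for all $j$.

A **convex rule** is a family of closed convex cells $\mathcal R_\sigma\subseteq\mathcal C$, one for each ranking, such that:

- the cells cover $\mathcal C$ and have disjoint interiors;
- $\mathcal R_\sigma$ contains every matrix that is SST for $\sigma$.

We call $\sigma$ *optimal* for $M$ if $M\in\mathcal R_\sigma$. The rule need not treat the items symmetrically.

If the SST inequalities for $\sigma$ are all strict, then $M$ is interior to $\mathcal R_\sigma$. Each cell is therefore the closure of its interior, and a matrix interior to one cell belongs to no other.

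The expected value of any loss that depends on a ranking and one random comparison is affine in $M$. Its minimizers thus form a convex rule, provided that the minimizer is correct and unique on strictly SST matrices.

### 2.2 The active ranking problem

Fix $L\ge2$ and integers $0=k_0<k_1<\dots<k_L=n$. A ranking $\sigma$ induces the partition into the sets $\mathcal S_\ell=\{i:k_{\ell-1}<\sigma_i\le k_\ell\}$. Call $M$ *decisive* if all its optimal rankings induce the same partition.

An algorithm chooses pairs adaptively and observes independent outcomes. It is *$\delta$-accurate* for a decisive $M$ if it stops almost surely and returns this partition with probability at least $1-\delta$. It is *uniformly $\delta$-accurate* if this holds for every decisive $M$. We always take $\delta\in(0,0.15]$. We write $Q$, $Q_i$ and $Q_{ij}$ for the numbers of comparisons in total, involving $i$, and between $i$ and $j$.

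Let $d(p,q)$ be the binary Kullback–Leibler divergence, which satisfies $d(p,q)\le(p-q)^2/(q(1-q))$. We use the following consequence of [KCG16, Lemma 1]. Suppose that $M$ and $M'$ have entries in $(0,1)$ and different partitions, and that an algorithm is $\delta$-accurate for both. Then
$$
\sum_{i<j}\mathbb E_M[Q_{ij}]\,d(M_{ij},M'_{ij})\ \ge\ d(1-\delta,\delta)\ \ge\ \log\frac1{2\delta}.\tag{1}
$$

### 2.3 Parametric models

Let $\Phi$ be the logistic CDF (BTL) or the standard Gaussian CDF (Thurstone). A matrix is *parametric* if $M_{ij}=\Phi(w_i-w_j)$ for some $w\in\mathbb R^n$ with distinct entries. We place no bound on $w$. Such a matrix is strictly SST, so every convex rule ranks it by $w$.

Both choices of $\Phi$ satisfy
$$
0<\Phi'\le\tfrac12,\qquad \Big(\log\frac{\Phi}{1-\Phi}\Big)'\ge\tfrac12,\qquad 0\le(-\log\Phi)''\le1 .\tag{2}
$$
Since $M_{xj}-M_{yj}=M_{xj}M_{jy}-M_{jx}M_{yj}$, the middle inequality gives
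$$
M_{xj}-M_{yj}\ \ge\ \tfrac13\min\{1,w_x-w_y\}\,M_{xj}M_{jy}\qquad\text{whenever }w_x>w_y.\tag{3}
$$

Let $\Delta_i$ be the distance from $w_i$ to the nearest weight in another set of the partition, capped at 1. Define
$$
H=\sum_{i=1}^n\Delta_i^{-2}\ \ge n,\qquad \lambda=\log(n\log H).
$$
In the stochastic regime, $H$ has the same order as the complexity parameter of [HSRW16]. In every regime it is the parametric sample complexity, up to logarithms.

**Proposition 1.** *(a) An algorithm that is $\delta$-accurate for all parametric matrices has $\mathbb E_M[Q]\ge H/4$ on each of them. (b) Some such algorithm has $\mathbb E_M[Q]\le CH\lambda^2\log(1/\delta)$ on each of them.*

Bounds of this kind are known for sorting and selection [RLS19, RLS20]. We use the proposition only as a benchmark.

## 3 Active ranking under the square-root rule

### 3.1 The rule

For an odd function $f$ on the integers, consider the rankings that maximize
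$$
F_M(\sigma)=\sum_{i<j}\big(M_{ij}-\tfrac12\big)f(\sigma_j-\sigma_i).
$$
The choice $f(e)=e$ gives the Borda rule, and $f(e)=\operatorname{sign}(e)$ gives the Kemeny rule. The **square-root rule** with parameter $r\in[1,n]$ takes $f(e)=\operatorname{sign}(e)\sqrt{r+|e|}$, with $f(0)=0$.

If $h=\sigma_x-\sigma_y>0$, then exchanging $x$ and $y$ increases $F_M$ by
$$
h\sum_{j=1}^n\nu_j\,(M_{xj}-M_{yj}),\qquad\text{where }\ \nu_j=\frac{f(\sigma_j-\sigma_y)-f(\sigma_j-\sigma_x)}h>0 .\tag{4}
$$
The terms $j=x$ and $j=y$ together account for the pair $\{x,y\}$ itself. By (4), a strictly SST matrix has its own order as the unique maximizer, so this is a convex rule.

For $h=1$, the direct comparison of $x$ and $y$ has weight of order $\sqrt r$, out of a total weight of order $\sqrt n$. The remaining weights have squares summing to only $O(\log n)$. This allows an algorithm to control them by sampling.

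### 3.2 Propose-and-certify algorithm

The algorithm guesses the answer as if the model held. It then tries to prove the guess without using the model.

A *proposal* consists of a partition with the prescribed sizes, a relabeling of the items as $1,\dots,n$, and integer intervals $I_x=[a_x,b_x]\subseteq[n]$ with $x\in I_x$. Both $a_x$ and $b_x$ must be nondecreasing in $x$. Informally, $I_x$ holds the items of strength comparable to $x$.

Given a proposal, let $\mathcal P$ be the set of ordered pairs $(x,y)$ such that $y>b_x$, or $x<a_y$, or $x$ lies in an earlier set of the partition than $y$. Let $K_{xy}$ be the smallest interval containing $I_x\cup I_y$, and put
$$
J_{xy}=\{j:I_j\cap K_{xy}\ne\emptyset\},\qquad \rho_{xy}=\sqrt{r+|K_{xy}|},\qquad \omega_{xj}=\big(r+\operatorname{dist}(I_x,I_j)\big)^{-1/2}.
$$

We estimate the bias $p$ of a coin to accuracy $\epsilon$ by a standard two-stage method (cf. [DKLR00]) with a confidence parameter $\Lambda\ge1$. If $\epsilon\ge1$, no tosses are needed. Otherwise, toss the coin $\lceil C\Lambda/\epsilon\rceil$ times and let $\hat q$ be the frequency of the rarer outcome. Then average $\lceil C\Lambda(\hat q+\epsilon)/\epsilon^2\rceil$ fresh tosses.

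By Bernstein's inequality, with probability at least $1-e^{-\Lambda}$ the quantity $\hat q+\epsilon$ is within a factor 2 of $\min\{p,1-p\}+\epsilon$, and the final error is at most $\epsilon$. We then call the estimate *good*. The number of tosses in a good estimate is at most
$$
C\Lambda\min\Big\{\frac{p(1-p)}{\epsilon^2}+\frac1\epsilon,\ \frac1{\epsilon^2}\Big\}.\tag{5}
$$

**Algorithm 1.** Let $C_0$ and $C_1$ be large universal constants. For $s=1,2,\dots$, make the following attempt with fresh samples and $\Lambda=C_1\log(ns)$. Skip to Step 3 if Step 1 fails, or if Steps 1 and 2 together are about to exceed $2^s$ comparisons.

1. Obtain a proposal from the procedure of Lemma 1 below.

2. Put the pairs of $\mathcal P$ on a list. For $t=0,\dots,s$, set $\theta=2^{-t}\sqrt n$ and $\kappa=C_0\theta\sqrt{\log n}$, and do the following.

   (i) Draw $U_1,\dots,U_n$ independently and uniformly from $\{1/n,2/n,\dots,1\}$. For each item $x$ in a listed pair and each $j$, form an estimate $\widehat M_{xj}$ of accuracy
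   $$\epsilon_{xj}=\frac\theta4\max\Big\{\sqrt{\frac{U_j}\Lambda},\ \frac{U_j}{\Lambda\omega_{xj}}\Big\}.$$

   (ii) For the same items, estimate $p_x^+=\frac1n\sum_{j<x}M_{xj}$ and $p_x^-=\frac1n\sum_{j>x}M_{jx}$ to accuracy $\theta/\sqrt n$. One toss of either coin takes at most one comparison with a random item. The row sum is $T_x=\sum_jM_{xj}=n-x+\frac12+n(p_x^+-p_x^-)$, so this gives an estimate $\widehat T_x$ of accuracy $2\theta\sqrt n$.

   (iii) For each listed pair, form an estimate $\widetilde M_{xy}$ of accuracy $\theta/(2\sqrt r)$. The pair *passes at margin $\gamma$* if $\widetilde M_{xy}\ge\frac12+\gamma-\theta/(2\sqrt r)$ and
   $$\widehat M_{xj}-\widehat M_{yj}\ \ge\ \gamma\,\mathbf 1\{j\in J_{xy}\}-\epsilon_{xj}-\epsilon_{yj}\qquad\text{for all }j.$$

   (iv) Remove a pair if it passes at margin $\kappa/\rho_{xy}$, or if it passes at margin 0 and $\widehat T_x-\widehat T_y\ge(\kappa+4\theta)\sqrt n$. If the list is empty, return the proposed partition.

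3. Compare every pair $\lfloor2^s/n^2\rfloor$ times and form Hoeffding intervals, each with error probability $e^{-\Lambda}$. If all matrices consistent with these intervals are decisive with the same partition, return that partition.

### 3.3 Guarantees

**Theorem 1.** *Fix $r\in[1,n]$ and any set sizes. The most frequent output of $\lceil C\log(1/\delta)\rceil$ independent runs of Algorithm 1 is uniformly $\delta$-accurate for the square-root rule. On every parametric matrix $M$, with smallest entry $M_{\min}$, this procedure satisfies*
$$
\mathbb E_M[Q]\ \le\ C\Big(r+\min\Big\{\sqrt{\frac nr},\ \frac1{M_{\min}^2}\Big\}\Big)H\lambda^4\log\frac1\delta .
$$

By Proposition 1(a), the choice $r=n^{1/3}$ limits the gain to $Cn^{1/3}\lambda^4\log(1/\delta)$, on every instance and for every partition. The choice $r=1$ keeps the gain polylogarithmic in the stochastic regime and limits it to $\sqrt n$, up to logarithms, elsewhere.

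## 4 When parametric assumptions must help

No convex rule improves on this trade-off by more than logarithmic factors. Let $\beta=1$ for the BTL model and $\beta=\sqrt{\log n}$ for the Thurstone model.

**Theorem 2.** *Consider any convex rule, any $r\in[1,n]$, and the problem of selecting the top $\lfloor n/2\rfloor$ items. There is a parametric matrix $M$ with $H\le Cn^2$ for which at least one of the following holds.*

*(a) Every uniformly $\delta$-accurate algorithm has*
$$\mathbb E_M[Q]\ \ge\ \frac c\beta\sqrt{\frac nr}\;H\log\frac1{2\delta}.$$

*(b) All entries of $M$ lie in $[3/8,5/8]$, and every uniformly $\delta$-accurate algorithm has*
$$\mathbb E_M[Q]\ \ge\ c\,r\,H\log\frac1{2\delta}.$$

Take $r=n^{1/3}$ and compare with Proposition 1(b). Every convex rule then has an instance with gain at least $cn^{1/3}/(\beta\log^2n)$. Together with Theorem 1, this shows that the optimal exponent is exactly $1/3$.

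Next suppose that a rule has polylogarithmic gain in the stochastic regime. A sufficiently large polylogarithmic $r$ excludes alternative (b), so the rule has gain $\sqrt n$, up to logarithms, on some other instance. The square-root rule with $r=1$ is therefore optimal among the rules that retain the conclusion of [HSRW16].

The proof considers the share $\alpha$ of weight that a rule gives to the direct comparison between two adjacent items. If $\alpha$ is small, an algorithm must measure how these items fare against much stronger and much weaker opponents, which is expensive. If $\alpha$ is large, one unusual pair can change the answer, so every pair across the boundary must be examined. The Borda rule has $\alpha=2/n$ and the Kemeny rule has $\alpha=1$. Taking these values as $\alpha_0$ in Cases (a) and (b) of Section 5.2, respectively, gives their lower bounds in the table.

## 5 Proofs

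### 5.1 Proof of Theorem 1

We state four lemmas and deduce the theorem from them. The lemmas concern a single attempt $s$, run without its cap on comparisons.

Let $\mathcal E$ be the event that all estimates in the attempt are good and all intervals in Step 3 are valid. There are $O(n^2s)$ of these, so for large $C_1$ we have $\mathbb P[\mathcal E^c]\le0.01/s^2$.

For a parametric $M$, call a proposal *faithful* if its partition is correct and
$$
\begin{aligned}
&w_x\ge w_y-1\ \text{ for }x<y, &&\qquad|w_j-w_x|\le5\ \text{ for }j\in I_x,\\
&w_j\ge w_x+1\ \text{ for }j<a_x, &&\qquad w_j\le w_x-1\ \text{ for }j>b_x .
\end{aligned}\tag{6}
$$

**Lemma 1.** *There is a procedure that makes $O(n^2s)$ estimates and either fails or returns a proposal. Suppose that $M$ is parametric. On $\mathcal E$, any returned proposal is faithful, and the procedure does not fail if $2^s\ge4\sqrt H$. Its number of comparisons $N_1$ satisfies $\mathbb E[N_1\mathbf 1_{\mathcal E}]\le CH\Lambda^2$.*

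The next two lemmas hold for an arbitrary matrix and an arbitrary proposal. For a pair $(x,y)$ and a margin $\gamma\ge0$, write
$$
z_j=M_{xj}-M_{yj},\qquad u_j=\big(\gamma\mathbf 1\{j\in J_{xy}\}-z_j\big)_+,\qquad\omega_j=\min\{\omega_{xj},\omega_{yj}\}.
$$
Call the pair *certified* if, for some $\theta>0$ and $\gamma\ge0$,
$$
\sum_j\min\Big\{\frac{u_j^2}{\theta^2},\frac{\omega_ju_j}\theta\Big\}\le1,\tag{7a}
$$
$$
\sqrt r\,u_y\le\theta,\tag{7b}
$$
$$
\max\Big\{\gamma\rho_{xy},\ \frac1{\sqrt n}\sum_jz_j\Big\}\ge C_0\theta\sqrt{\log n}.\tag{7c}
$$

**Lemma 2.** *If every pair in $\mathcal P$ is certified, then every optimal ranking induces the proposed partition.*

**Lemma 3.** *With probability at least $1-0.02/s^2$, the event $\mathcal E$ holds and every pair removed from the list is certified.*

Finally, let $G=r+\min\{\sqrt{n/r},M_{\min}^{-2}\}$.

**Lemma 4.** *Suppose that $M$ is parametric and $2^s\ge CH\Lambda$. On $\mathcal E$, Step 2 empties the list. Its number of comparisons $N_2$ satisfies $\mathbb E[N_2\mathbf 1_{\mathcal E}]\le CGH\Lambda^4$.*

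Let $M$ be decisive. By Lemmas 2 and 3, a run errs with probability at most $\sum_s0.02/s^2<0.1$. Since the cells are closed, all matrices near $M$ are decisive with the same partition. Step 3 therefore succeeds on $\mathcal E$ for all large $s$, and the run stops almost surely. By Hoeffding's inequality, repetition reduces the error probability to $\delta$.

Now let $M$ be parametric. By Lemmas 1 and 4 and Markov's inequality, attempt $s$ returns an answer with probability at least $3/4$ whenever $2^s\ge CGH\log^4(ns)$. Since $G\le2n\le2H$, this holds for all $s\ge s_0$, where $2^{s_0}\le CGH\lambda^4$. Attempt $s$ costs at most $2^{s+1}$ comparisons. One run therefore has expected cost at most
$$
\sum_{s\le s_0}2^{s+1}+\sum_{s>s_0}2^{s+1}4^{-(s-s_0)}\le C2^{s_0}.
$$
This proves the theorem, given the lemmas.

#### 5.1.1 Proof of Lemma 1

For $\epsilon\le1$, an estimate of $M_{ij}$ of accuracy $c\epsilon$ gives an estimate of $w_i-w_j$, clipped to $[-4,4]$, of accuracy $\epsilon/2$. It costs at most $C\Lambda/\epsilon^2$ comparisons.

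By an *$\epsilon$-sort* we mean randomized quicksort using the signs of these estimates (cf. [AFJOS18]). Randomized quicksort queries $O(m\log m)$ pairs in expectation on any tournament with $m$ vertices [AM08]. This applies here because each pair is queried at most once, so the outcomes can be drawn in advance.

Any two items are separated by some pivot, possibly one of the two. Hence, if the estimates are good, $w_i\ge w_j-\epsilon$ whenever $i$ precedes $j$ in the output. It follows that the $m$-th item of the output has weight within $\epsilon$ of the $m$-th largest weight.

*The partition.* For $\epsilon=2^{-t}$ and $t=0,\dots,s$, apply an $\epsilon$-sort to the unassigned items. Cut the output into segments according to the remaining capacities of the $L$ sets. For an item $x$ in segment $\ell$, let $p$ be the last item before that segment and $q$ the first item after it. Assign $x$ to set $\ell$ if the estimates of $w_p-w_x$ and $w_x-w_q$ both exceed $2\epsilon$. A missing $p$ or $q$ imposes no condition. The procedure fails if an item remains at the end.

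On $\mathcal E$, an assigned item has both true differences larger than $\epsilon$. By induction and the preceding paragraph, every assignment is correct. If $\Delta_x\ge4\epsilon$, then $x$ lies in its correct segment and both differences are at least $3\epsilon$, so $x$ is assigned. Thus $x$ takes part only in rounds with $\epsilon>\Delta_x/8$. Summing over rounds bounds the expected cost on $\mathcal E$ by $CH\Lambda\log n$. Since $\Delta_x\ge H^{-1/2}$, no item remains if $2^s\ge4\sqrt H$.

*The intervals.* Relabel all items by a 1-sort, which gives the first condition in (6). Call $j>x$ *far* from $x$ if an estimate of $w_x-w_j$ of accuracy $1/2$ exceeds $5/2$. By convention, $x$ is not far and $n+1$ is far. With $O(\log n)$ estimates, binary search finds an index $m(x)\ge x$ that is not far and whose successor is far. Put $b_x=\max_{x'\le x}m(x')$.

On $\mathcal E$, if $j>b_x$, then $w_j\le w_{m(x)+1}+1\le w_x-1$. If $x\le j\le b_x=m(x')$ with $x'\le x$, then
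$$w_x+1\ \ge\ w_j\ \ge\ w_{m(x')}-1\ \ge\ w_{x'}-4\ \ge\ w_x-5.$$
Define $a_x$ symmetrically. This gives (6) at an additional expected cost of $Cn\Lambda\log n$. ∎

#### 5.1.2 Proof of Lemma 2

Let $\sigma$ be a ranking that does not induce the proposed partition. We find a pair $(x,y)\in\mathcal P$ with $h=\sigma_x-\sigma_y>0$ whose exchange increases $F_M$.

*Choice of the pair.* Let $D=\max_j\operatorname{dist}(\sigma_j,I_j)$.

**Case 1: $D\le r$.** Two items adjacent in $\sigma$ have their proposed sets in the wrong order. Choose these, so that $h=1$.

**Case 2: $D>r$.** Suppose first that $\sigma_x=b_x+D$ for some $x$. Of the $b_x+D-1$ items ahead of $x$, at least $D$ have labels $y>b_x$. Fewer than $D/2$ of these have $\sigma_x-\sigma_y<D/2$, and fewer than $D/2$ have $y-x<D/2$. We can therefore choose $(x,y)\in\mathcal P$ with
$$h\ge D/2\qquad\text{and}\qquad y-x\ge D/2.$$
If instead $\sigma_y=a_y-D$ for some $y$, the mirror argument gives such a pair with $x<a_y$.

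*Size of the weights.* Put $q_j=r+h+|\sigma_j-\sigma_x|$. In Case 1, call the indices $x$ and $y$ *exceptional*; they have $\nu_x=\nu_y=\sqrt{r+1}$. We claim that
$$
\nu_j\ge c\,q_j^{-1/2}\ \text{ for all }j,\qquad \nu_j\le Cq_j^{-1/2}\ \text{ for nonexceptional }j.\tag{8}
$$
If $\sigma_j$ lies at distance $e\ge1$ from $[\sigma_y,\sigma_x]$, then $\nu_j=1/(\sqrt{r+e+h}+\sqrt{r+e})$, which gives both bounds. If $\sigma_j\in[\sigma_y,\sigma_x]$, then $\sqrt{h/2}\le h\nu_j\le2\sqrt{r+h}$. This gives the lower bound. It also gives the upper bound in Case 2, where $r<2h$.

*The negative contribution.* In both cases $D\le r+2h$. For $i\in\{x,y\}$ we therefore have
$$r+\operatorname{dist}(I_i,I_j)\le r+2D+h+|\sigma_j-\sigma_x|\le5q_j.$$
By (8), the nonexceptional weights satisfy $\nu_j\le C\omega_j$ and $\sum\nu_j^2\le C\log n$.

Split the nonexceptional indices according to which term attains the minimum in (7a). Where the first term does, Cauchy–Schwarz bounds $\sum\nu_ju_j$ by $C\theta\sqrt{\log n}$. Where the second does, the sum is at most $C\sum\omega_ju_j\le C\theta$. Since $z_x=z_y=M_{xy}-\frac12$ and $x,y\in J_{xy}$, we have $u_x=u_y$. The exceptional indices thus contribute at most $3\theta$ by (7b). Altogether,
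$$
\sum_j\nu_ju_j\le C\theta\sqrt{\log n}.\tag{9}
$$

*The positive contribution.* Write $K=K_{xy}$ and $J=J_{xy}$. We claim that
$$
\sum_{j\in J}\nu_j\ge c\,\rho_{xy}.\tag{10}
$$
Both $\sigma_x$ and $\sigma_y$ lie within distance $D$ of $K$. Hence any item $j$ whose position is within $D$ of $K$ has $q_j\le r+2|K|+4D$. There are three possibilities.

- Suppose that $|K|\ge4\max\{D,r\}$. At least $|K|/2$ positions $p$ satisfy $[p-D,p+D]\subseteq K$. By the definition of $D$, the items in these positions belong to $J$. They have $q_j\le4|K|$, so (8) gives (10).
- Suppose that Case 1 holds and $|K|<4r$. Then $\nu_x=\sqrt{r+1}\ge\rho_{xy}/\sqrt5$.
- Suppose that Case 2 holds and $|K|<4D$. There are at least $D/2$ items $j$ with $x\le j\le y$. By monotonicity of the endpoints, each has $I_j\subseteq K$. Each therefore belongs to $J$ and has $q_j\le13D$. Their total weight is at least $c\sqrt D$, whereas $\rho_{xy}\le\sqrt{5D}$.

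This proves (10). Also, $q_j\le3n$, so $\nu_j\ge c/\sqrt n$ for all $j$.

Finally, $z_j+u_j=\max\{z_j,\gamma\mathbf 1\{j\in J\}\}\ge0$. Combining these facts with (9) gives
$$
\sum_j\nu_jz_j\ \ge\ c\max\Big\{\gamma\rho_{xy},\frac1{\sqrt n}\sum_jz_j\Big\}-C\theta\sqrt{\log n}.
$$
The constants here do not depend on $C_0$. For large $C_0$, the right side is positive by (7c). By (4), $\sigma$ is not optimal. ∎

#### 5.1.3 Proof of Lemma 3

Suppose that $\mathcal E$ holds and that a pair is removed at margin $\gamma$ in the round with parameter $\theta$. Conditions (7b) and (7c) follow from the removal criteria and the accuracy of $\widetilde M_{xy}$, $\widehat T_x$ and $\widehat T_y$.

Let $\psi_j$ denote the $j$-th term in (7a). Passing implies
$$
u_j\le2(\epsilon_{xj}+\epsilon_{yj})\le\theta\max\Big\{\sqrt{\frac{U_j}\Lambda},\frac{U_j}{\Lambda\omega_j}\Big\},
$$
and hence $U_j\ge\Lambda\psi_j$ for all $j$.

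Given the proposal, fix a round, a pair and one of its two margins. The numbers $\psi_j$ are then fixed, and the $U_j$ of that round are independent and uniform. For every $v\ge0$ we have $\mathbb P[U_j\ge v]\le e^{1/n-v}$. If (7a) fails, it follows that
$$
\mathbb P\big[U_j\ge\Lambda\psi_j\text{ for all }j\big]\le e^{1-\Lambda}.
$$
A union bound over the at most $2n^2(s+1)$ choices gives total probability at most $0.01/s^2$ for large $C_1$. Adding $\mathbb P[\mathcal E^c]$ completes the proof. ∎

#### 5.1.4 Proof of Lemma 4

By Lemma 1, we may fix a faithful proposal. Put
$$
v_{xj}=M_{xj}M_{jx},\qquad V_x=\sum_jv_{xj},\qquad W_x=\sum_j\omega_{xj}\ge\sqrt{n/2}.
$$

*When pairs are removed.* Let $(x,y)\in\mathcal P$ and $g=\min\{1,w_x-w_y\}$. Faithfulness gives $g\ge\max\{\Delta_x,\Delta_y\}$.

By (6), the items of $K_{xy}$ have weights in $[w_y-6,w_x+6]$, so those of $J_{xy}$ have weights in $[w_y-11,w_x+11]$. Moreover, $M_{xj}M_{jy}\ge\max\{v_{xj},v_{yj}\}$ for every $j$. Inequality (3) therefore yields
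$$
z_j\ge c\,g\,\mathbf 1\{j\in J_{xy}\},\qquad T_x-T_y\ge\tfrac g3\max\{V_x,V_y\}.
$$
Define $B_{xy}=g\big(\rho_{xy}+\max\{V_x,V_y\}/\sqrt n\big)$. On $\mathcal E$, one of the two removal criteria is met as soon as $\theta\le cB_{xy}/\sqrt{\log n}$. Since $B_{xy}\ge H^{-1/2}$ and $2^s\ge CH\Lambda$, this happens by round $s$.

It follows that, on $\mathcal E$, the pair is listed at the start of a round only if $\theta\ge cB_{xy}/\sqrt{\log n}$. This includes the first round, because $B_{xy}\le2\sqrt n$. Likewise, item $x$ is measured in (i) and (ii) only if
$$
\theta\ge\frac{cB_x}{\sqrt{\log n}},\qquad\text{where }\ B_x=\Delta_x\Big(\sqrt{r+|I_x|}+\frac{V_x}{\sqrt n}\Big).\tag{11}
$$

*Cost of (iii).* By (5), a listed pair costs at most $C\Lambda r/\theta^2$ per round. Sum this geometric series over rounds and use $B_{xy}^2\ge\Delta_x^2|x-y|$. The total is at most
$$
C\Lambda r\log n\sum_{x\ne y}\frac1{\Delta_x^2|x-y|}\ \le\ CrH\Lambda^3.
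$$

*Cost of (i) and (ii).* The first condition in (6) gives $p_x^\pm\le CV_x/n$. By (5), on $\mathcal E$, one round costs item $x$ at most
$$
C\Lambda^2\sum_j\frac1{U_j}\Big(\frac{v_{xj}}{\theta^2}+\frac{\omega_{xj}}\theta\Big)+C\Lambda\Big(\frac{V_x}{\theta^2}+\frac{\sqrt n}\theta\Big).
$$
We have $\mathbb E[1/U_j]\le1+\log n$. Summing over items and over the rounds allowed by (11) bounds the expected cost on $\mathcal E$ by
$$
C\Lambda^3\sum_x\Big(\frac{V_x\log n}{B_x^2}+\frac{W_x\sqrt{\log n}}{B_x}\Big).\tag{12}
$$
Since $B_x^2\ge\Delta_x^2V_x\sqrt{r/n}$, we have $\sum_xV_x/B_x^2\le H\sqrt{n/r}$.

For the other term, we first show that for every $j$,
$$
\sum_x\frac1{|I_x|+\operatorname{dist}(I_x,I_j)}\le C\log n.\tag{13}
$$
For $x\notin I_j$ the denominator is at least $\operatorname{dist}(x,I_j)$, so these terms are bounded by two harmonic sums. The items $x\in I_j$ can be split into 11 classes, within each of which the weights differ by less than 1. By (6), $I_x$ contains the whole class of $x$. Each class thus contributes at most 1, which proves (13).

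Now use Cauchy–Schwarz, the inequality $(r+a)(r+b)\ge r(a+b)$, and (13):
$$
\sum_x\frac{W_x}{B_x}\le\sum_j\sum_x\frac{\Delta_x^{-1}}{\sqrt{(r+|I_x|)(r+\operatorname{dist}(I_x,I_j))}}\le Cn\sqrt{\frac{H\log n}r}\le CH\sqrt{\frac{n\log n}r}.
$$
The last step uses $n\le H$. Thus (12) is at most $CH\Lambda^4\sqrt{n/r}$.

If we use the second bound in (5) instead, the same summation over rounds gives $C\Lambda^4\sum_xn/B_x^2$. Since $V_x\ge nM_{\min}/2$, this is at most $CH\Lambda^4/M_{\min}^2$. Taking the smaller bound and adding the cost of (iii) proves the lemma. ∎

### 5.2 Proof of Theorem 2

We first show that every convex rule obeys a linear inequality at each pair of adjacent positions.

**Lemma 5.** *Let $x$ immediately precede $y$ in $\sigma$. There are weights $\mu_j\ge0$, for $j\ne x$, that sum to one and satisfy*
$$
\sum_{j\ne x}\mu_j(M_{xj}-M_{yj})\ge0\qquad\text{for all }M\in\mathcal R_\sigma.\tag{14}
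$$

*Proof.* Let $\sigma'$ be $\sigma$ with $x$ and $y$ exchanged. The two cells are convex and have nonempty, disjoint interiors. Hence some nonconstant affine function $A$ is nonnegative on $\mathcal R_\sigma$ and nonpositive on $\mathcal R_{\sigma'}$.

Let $M^0_{ij}=\Phi(w_i-w_j)$, where $w_x=w_y$ and the weights are otherwise strictly ordered by $\sigma$. At $M^0$, all SST inequalities are strict except those between rows $x$ and $y$. Write $z_j=M_{xj}-M_{yj}$, and recall that $z_x=z_y$. A matrix near $M^0$ is thus SST for $\sigma$ if all $z_j\ge0$, and SST for $\sigma'$ if all $z_j\le0$.

It follows that $A$ vanishes, near $M^0$, on the common zero set of the $z_j$. The affine functions $z_j$, for $j\ne x$, have independent linear parts, so $A=\sum_{j\ne x}\mu_jz_j$ for some coefficients $\mu_j$. Making one $z_j$ slightly positive while the others remain zero shows that $\mu_j\ge0$. Since $A$ is nonconstant, we can normalize the coefficients. ∎

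Let $k=\lfloor n/2\rfloor$. For each $\sigma$, apply Lemma 5 to the items $x$ and $y$ in positions $k$ and $k+1$. Write $A_\sigma(M)$ for the left side of (14), and let $\alpha_\sigma=\mu_y$. This is the coefficient of $M_{xy}-\frac12$.

**Lemma 6.** *Let $M$ be parametric with top-$k$ set $S$, and let $\sigma$ be any ranking with top-$k$ set $S$. Suppose that $M'$ has entries in $(0,1)$ and that:*

*(i) $A_\sigma(M')<0$;*

*(ii) whenever $i,i'$ lie both in $S$ or both outside $S$, and $\sigma_i<\sigma_{i'}$, we have $M'_{ij}>M'_{i'j}$ for all $j$.*

*Then every uniformly $\delta$-accurate algorithm with $\mathbb E_M[Q]<\infty$ satisfies (1).*

*Proof.* By (i), $\sigma$ is not optimal for $M'$. Any other ranking with top-$k$ set $S$ has two adjacent items, on the same side of the boundary, in the order opposite to $\sigma$. By (ii) and Lemma 5, that ranking is not optimal either.

Since the cells are closed, no matrix near $M'$ has an optimal ranking with top-$k$ set $S$. Matrices interior to a cell are dense and decisive. Apply (1) to a sequence of such matrices tending to $M'$. ∎

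Set $\alpha_0=\sqrt{r/n}$. We may assume that $\mathbb E_M[Q]<\infty$ for the matrices below. At least one of the following two cases holds.

**Case (a): $\alpha_\sigma\le\alpha_0$ for some $\sigma$.** Let $x$ and $y$ be the items in positions $k$ and $k+1$ of this ranking. Since $\Phi'$ decreases to zero on $[0,\infty)$, we can choose $\xi\ge1$ with $\Phi'(\xi)=\alpha_0\Phi'(1)$.

For the logistic CDF, $1-\Phi(\xi)\ge\Phi'(\xi)$. For the Gaussian CDF, $1-\Phi(\xi)\ge\Phi'(\xi)/(2\xi)$ and $\xi^2=1+2\log(1/\alpha_0)$. In both cases,
$$1-\Phi(\xi)\ge c\,\alpha_0/\beta.\tag{15}$$

Let $\Delta=c_0/n$ for a small universal constant $c_0$. Set $w_x=\Delta$ and $w_y=0$. Give the items ahead of $x$ weights in $[\xi+\Delta,\xi+2\Delta]$, and the items behind $y$ weights in $[-\xi-\Delta,-\xi]$, strictly ordered by $\sigma$. The resulting matrix $M$ has
$$H=2\Delta^{-2}+n-2\le3\Delta^{-2}.$$
We have $M_{xy}-\frac12\le\Delta/2$. For $j\ne x,y$, we also have $M_{xj}-M_{yj}\le\Phi'(\xi)\Delta\le\alpha_0\Delta/2$. Hence $A_\sigma(M)\le\alpha_0\Delta$.

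As in [HSRW16], we shift a whole row. For every $j\ne x$, put $M'_{xj}=M_{xj}-2\alpha_0\Delta$ and $M'_{jx}=1-M'_{xj}$, and leave the other entries unchanged. Then $A_\sigma(M')\le-\alpha_0\Delta<0$. Condition (ii) holds because $x$ is last in $S$ and all other rows change by the same nonnegative vector.

By (15), for small $c_0$, the distance of each $M'_{xj}$ from $\{0,1\}$ is at least
$$1-\Phi(\xi)-2\Delta\Phi'(\xi)-2\alpha_0\Delta\ \ge\ c\,\alpha_0/\beta.$$
Therefore $d(M_{xj},M'_{xj})\le C\beta\alpha_0\Delta^2$. Lemma 6 gives
$$
\mathbb E_M[Q]\ \ge\ \frac{c}{\beta\alpha_0\Delta^2}\log\frac1{2\delta}\ \ge\ \frac c\beta\sqrt{\frac nr}\,H\log\frac1{2\delta}.
$$

**Case (b): $\alpha_\sigma\ge\alpha_0$ for every $\sigma$.** Put $\Delta=\alpha_0/8$ and $\eta=\Delta/n$. Fix a set $S$ of $k$ items. Choose distinct weights in $[\Delta,\Delta+\eta]$ on $S$ and in $[-\eta,0]$ outside $S$. The weights span at most $2\Delta\le1/4$, so the resulting matrix $M$ has entries in $[3/8,5/8]$. Also,
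$$H\le n/\Delta^2=64n^2/r.$$

Fix any $x\in S$ and $y\notin S$. Permute the weights within $S$ and within its complement so that $x$ and $y$ occupy positions $k$ and $k+1$. Let $\sigma$ be the resulting ranking. Obtain $M'$ from the permuted parametric matrix by setting $M'_{xy}=1/4$ and $M'_{yx}=3/4$.

This last change lowers only row $x$, which is last in $S$. It raises only row $y$, which is first outside $S$. Condition (ii) therefore holds. Condition (i) holds because
$$A_\sigma(M')\le-\alpha_\sigma/4+\Delta<0.$$

We have $d(M_{xy},1/4)\le1$. On every other pair, $M$ and $M'$ differ by at most $\eta$, and the divergence is at most $5\eta^2$. Lemma 6 gives
$$
\mathbb E_M[Q_{xy}]+5\eta^2\,\mathbb E_M[Q]\ \ge\ \log\frac1{2\delta}.
$$
Sum this over the $k(n-k)\ge n^2/5$ choices of $(x,y)$. Since $5\eta^2n^2\le1$, we obtain
$$
\mathbb E_M[Q]\ \ge\ \frac{n^2}{10}\log\frac1{2\delta}\ \ge\ \frac{rH}{640}\log\frac1{2\delta}.
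$$
This completes the proof of Theorem 2. ∎

### 5.3 Proof of Proposition 1

Suppose that $\Delta_x<1$. Moving $w_x$ by at most $2\Delta_x$ then suffices to change the partition. By the last inequality in (2), each comparison involving $x$ has divergence at most $2\Delta_x^2$. Hence (1) gives $\mathbb E_M[Q_x]\ge1/(2\Delta_x^2)$.

Suppose instead that $\Delta_x=1$. Consider the event that $x$ is never compared and the output is the partition of $M$. Its probability does not depend on $w_x$, and some value of $w_x$ makes that output wrong. The probability is therefore at most $\delta$, so $\mathbb E_M[Q_x]\ge1-2\delta\ge1/2$. Since $\sum_xQ_x=2Q$, part (a) follows.

For part (b), run only Step 1 of Algorithm 1 in each attempt, and return the first partition proposed. By Lemma 1, the error probability is at most $\sum_s0.01/s^2$. The doubling argument of Section 5.1 bounds the expected cost by $CH\lambda^2$. Repetition reduces the error probability to $\delta$. ∎

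## 6 Discussion

The logarithmic bound of [HSRW16] on the value of parametric assumptions cannot be extended beyond the stochastic regime by any convex definition of rank. The choice of definition nevertheless matters. Up to logarithms, it lowers the worst-case gain from at least $n$ to $n^{1/3}$, or to $\sqrt n$ if the gain in the stochastic regime is to remain polylogarithmic. Both exponents are optimal.

Several questions remain. We have not optimized the logarithmic factors. Algorithm 1 is accurate for every decisive matrix, but we bound its cost only on parametric ones, where the gain is defined. Its last step is an exhaustive computation, and it would be useful to understand the statistical and computational cost of the square-root rule far from the model. Finally, Theorem 2 does not cover rules that can change under pooling, such as the Copeland rule.

## References

[AFJOS18] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, A. T. Suresh. Maximum selection and sorting with adversarial comparators. *JMLR*, 2018.

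[Ail12] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 2012.

[AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[AM08] N. Ailon, M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

[BM08] M. Braverman, E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[CLQ17] L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*, 2017.

[CRX09] V. Conitzer, M. Rognlie, L. Xia. Preference functions that score rankings and maximum likelihood estimation. *IJCAI*, 2009.

[DKLR00] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.

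[GD24] A.-M. George, C. Dimitrakakis. Eliciting Kemeny rankings. *AAAI*, 2024.

[GR26] M. Goldberger, N. Rudi. Optimal top-k identification from pairwise comparisons. arXiv:2607.08979, 2026.

[HSRW16] R. Heckel, N. B. Shah, K. Ramchandran, M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions don't help. arXiv:1606.08842, 2016.

[Kar16] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[RLS19] W. Ren, J. Liu, N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

[RLS20] W. Ren, J. Liu, N. B. Shroff. The sample complexity of best-k items selection from pairwise comparisons. *ICML*, 2020.

[YL78] H. P. Young, A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM J. Appl. Math.*, 1978.

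[You74] H. P. Young. An axiomatization of Borda's rule. *J. Econ. Theory*, 1974.
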